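# An accelerated proximal augmented Lagrangian method with freely varying indefinite proximal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linearly constrained convex programming, Sun and Liu stated an $\mathcal O(1/t^2)$ bound on the augmented Lagrangian gap of a method with penalties $\beta_k\sim k/2$ and proximal matrices $\beta_k^{-2}(D_k-(1-\alpha)A^\top A)$, $D_k\succeq0$. We change only the linear terms of their subproblems and the explicit updates. We assume that a KKT point exists, that the subproblems are solved exactly, and that bounds on $\|D_k\|$ are known. No relation between successive matrices is required. For bounded $D_k$, the full KKT residual and the objective error of the last iterate are $\mathcal O(1/t^2)$ with explicit constants, and $o(1/t^2)$ on each problem. If $\|D_k\|=\mathcal O(k^s)$ with $-2\le s\le2$ and the number $N$ of iterations is fixed in advance, they are $\mathcal O(N^{-2+s/2})$. For the KKT residual, this order is optimal among span methods when the dimension is unrestricted. We also show that the original bound fails for some bounded sequences $D_k$.

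**MSC:** 90C25; 90C30

**Keywords:** proximal augmented Lagrangian method; indefinite proximal term; variable metric; last iterate; lower bound

## 1 Introduction

This paper concerns the convex program

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal R^n\},\tag{1}$$

where $f:\mathcal R^n\to(-\infty,+\infty]$ is closed, proper and convex, $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$. We assume throughout that (1) has a Karush-Kuhn-Tucker (KKT) point. Typical instances are compressive sensing and wavelet inpainting, where $f$ contains an $\ell_1$-norm and a sparse solution is wanted.

The proximal augmented Lagrangian method (ALM) [2] alternates a multiplier update with the subproblem

$$z^{k+1}\in\arg\min_x\Big\{f(x)+\frac{\beta_k}{2}\Big\|Ax-b+\frac{\lambda^k}{\beta_k}\Big\|^2+\frac{\beta_k}{2}\|x-z^k\|_{G_k}^2\Big\}.\tag{2}$$

The matrix $G_k$ is chosen to make (2) tractable, and He, Ma and Yuan [3] showed that it may be indefinite. Sun and Liu [1] combined this with the acceleration of Lu et al. [4]. Their method, PALM-IPR, uses

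$$\beta_k=\frac1{\theta_k},\quad\theta_0=1,\quad\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2},\quad G_k=\theta_k^2\big(D_k-(1-\alpha)A^\top A\big),\quad D_k\succeq0,\tag{3}$$

together with the updates $\lambda^{k+1}=\lambda^k+\gamma\beta_k(Az^{k+1}-b)$ and $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$. For $\gamma\in(0,2)$ and $\alpha\in(\frac{2+\gamma}4,1)$, their main result [1, Theorem 3.1] asserts that

$$\begin{aligned}&f(x^{t+1})-f(x^*)+\langle\lambda^*,Ax^{t+1}-b\rangle+\frac{4\alpha-2-\gamma}2\|Ax^{t+1}-b\|^2\\&\qquad\le\frac2{(t+2)^2}\Big(\|z^0-x^*\|_{D_0}^2+(1-\alpha)\|Az^0-b\|^2+\frac1\gamma\|\lambda^0-\lambda^*\|^2\Big).\end{aligned}\tag{4}$$

This estimate has three limitations. It bounds $\|Ax^t-b\|$ only by $\mathcal O(1/t)$ and gives no stationarity bound. Its output is an average of the minimizers $z^k$, which can destroy sparsity. Finally, its proof telescopes terms $\|z^k-x^*\|^2_{D_k}$, which needs an unstated condition such as $D_{k+1}\preceq D_k$.

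The first two limitations have been addressed for proximal matrices that are multiples of one fixed matrix. Xu [5] and Boţ et al. [6] obtained $\mathcal O(1/t^2)$ for both the objective error and feasibility. He et al. [7] improved this to $o(1/t^2)$ for differentiable $f$, with an $o(1/t)$ stationarity residual in the smooth case. More general scalar schedules are treated in [8, 9]. For the KKT residual, Halpern's anchoring [10] gives $\mathcal O(1/t)$ with constant parameters [11], also with a fixed semidefinite preconditioner [12]. Little-o residual rates for monotone problems appear in [13, 14]. The closest work is that of Jiang and Yoon [15], who analyze an anchored proximal point method with variable scalar steps and an extra-proximal version of it.

When the matrices themselves vary, the usual hypothesis is monotonicity up to a summable perturbation [16–18]. Projection or extragradient corrections can avoid this hypothesis [19, 20]. For steps of order $k$, however, the pointwise bound of [20] is only $\mathcal O(t^{-3/2})$, at the best iterate.

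We propose a proximal ALM with freely varying regularization (PALM-FVR). It solves one subproblem per iteration, exactly, with the same quadratic part as (2). The matrices $D_k$ may be singular, mutually unrelated and dependent on past iterates, provided that the subproblems have minimizers and bounds on $\|D_k\|$ are known. For the parameters (3) and any $\alpha\in(0,1]$ we prove the following.

- If $D_k$ is bounded, the KKT residual and the objective error at the latest subproblem minimizer are $\mathcal O(1/t^2)$ for all $t$, and $o(1/t^2)$ as $t\to\infty$.
- If $\|D_k\|=\mathcal O(k^s)$ with $-2\le s\le2$, both are $\mathcal O(N^{-2+s/2})$ after a prescribed number $N$ of iterations. This ranges from $N^{-3}$ to $N^{-1}$.
- No span method has a better dimension-free worst-case order for the KKT residual.
- PALM-IPR can have exponentially large errors when $D_k$ takes just two values.

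To our knowledge, no earlier accelerated last-iterate KKT bound covers unrelated, possibly singular matrices. For $s\ne0$ the rate also needs more than anchoring. The plain anchored step ($\kappa_k\equiv1$ below) yields only $N^{-2}$ for $s<0$ and $N^{-2+s}$ for $0<s<2$. We close this gap by under-relaxing either the subgradient or the primal point, and by tracking the resulting Fenchel–Young gap.

Several ingredients are borrowed. The potential $I_k$ and the predictor (9) are of the kind used in anchored methods [11, 15, 21]. For uniformly well-conditioned $D_k$ with $s=0$, a change of metric can be viewed as a relative error, so the big-O bound in that case is close to [15]. Moving anchors are used in [14]. Averaging subgradients is in the spirit of Güler's acceleration [22], and tapering parameters near the last iteration is in the spirit of [23]. The lower bound is a rational version of Nemirovsky's Chebyshev argument [24].

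Section 2 fixes the notation and the error criteria. Section 3 presents the method and its rates. Section 4 gives two worst-case examples, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\|x\|_G^2=x^\top Gx$ for symmetric $G$. The two blocks of $v\in\mathcal R^n\times\mathcal R^m$ are denoted by $v_x$ and $v_\lambda$.

The sequence in (3) satisfies $\beta_{k+1}^2-\beta_{k+1}=\beta_k^2$. Its increments therefore lie in $[\frac12,1]$ and tend to $\frac12$, and

$$\frac{k+2}2\le\beta_k\le k+1,\qquad\beta_k\sim\frac k2,\qquad\sum_{k=0}^t\beta_k=\beta_t^2.\tag{5}$$

The Fenchel–Young gap is $F(x,g)=f(x)+f^*(g)-\langle g,x\rangle$, where $f^*$ is the conjugate of $f$. It is nonnegative, convex in each argument, and zero exactly when $g\in\partial f(x)$.

**Definition 2.1** A *KKT residual* at $w=(x,\lambda)$ is a vector $v=(g+A^\top\lambda,\ b-Ax)$ with $g\in\partial f(x)$. The set of points at which $0$ is a KKT residual is denoted by $\mathcal W^*$.

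For $w^*=(x^*,\lambda^*)\in\mathcal W^*$, put
$$\Gamma(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle\ge0.$$
One inequality controls the KKT residual, the objective error and the criterion in (4).

**Proposition 2.1** *Let $v$ be a KKT residual at $w=(x,\lambda)$. Suppose that $a\|v\|^2+\langle v,w-u\rangle\le0$ for some $a>0$ and some $u$. If $w^*\in\mathcal W^*$ and $R\ge\|u-w^*\|$, then*

$$\Gamma(x)+a\|v\|^2\le\langle v,u-w^*\rangle,\tag{6}$$

$$\|v\|\le\frac Ra,\qquad\Gamma(x)+\frac a2\|v\|^2\le\frac{R^2}{2a},\qquad|f(x)-f(x^*)|\le(R+\|\lambda^*\|)\|v\|,\tag{7}$$

$$\|Ax-b\|\le\frac{R+\|u_\lambda-\lambda^*\|}{2a}.\tag{8}$$

*Proof* By convexity and $Ax^*=b$,
$$\langle v,w-w^*\rangle=\langle g,x-x^*\rangle+\langle\lambda^*,Ax-b\rangle\ge\Gamma(x).$$
Combining this with the hypothesis gives (6). The right side of (6) is at most $R\|v\|\le\frac a2\|v\|^2+\frac{R^2}{2a}$. Together with $|f(x)-f(x^*)|\le\Gamma(x)+\|\lambda^*\|\|Ax-b\|$, this gives (7). Finally, (6) implies $\|2av-(u-w^*)\|\le R$, whose second block gives (8). □

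## 3 PALM-FVR and its convergence rate

The quadratic part of (2) has Hessian $H_k=\beta_k(A^\top A+G_k)$. We allow any Hessian of the form
$$H_k=\mu_kA^\top A+P_k,\qquad\mu_k>0,\quad P_k\succeq0.$$
The choice (3) corresponds to $\mu_k=\beta_k-(1-\alpha)\theta_k$ and $P_k=\theta_kD_k$.

The method has a step size $\tau_k>0$ and a balancing factor $\kappa_k>0$. It stores an anchor $u^k$ and a vector $g^k\in\mathcal R^n$, and we always write
$$w^k=(x^k,\lambda^k),\qquad v^k=(g^k+A^\top\lambda^k,\ b-Ax^k).$$

**Algorithm 3.1** (PALM-FVR for Problem (1))

*Step 1.* Choose $w^0$ and $\eta\in[0,1)$. Set $u^0=w^0$, $g^0=0$, $a_0=S_0=0$ and $k=0$.

*Step 2.* Given $\mu_k,P_k,\tau_k,\kappa_k$, put $\varphi_k=\tau_k/(a_k+\tau_k)$ and compute

$$\bar v=(1-\varphi_k)v^k,\qquad\bar w=(\bar x,\bar\lambda)=(1-\varphi_k)w^k+\varphi_k(u^k-2a_kv^k),\tag{9}$$

$$\xi^k=\bar v_x-A^\top\bar\lambda+\kappa_k\big(P_k\bar x+\mu_kA^\top(b-\bar v_\lambda)\big),\tag{10}$$

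$$y^k=g^k+H_kx^k+\frac{\xi^k-g^k-\kappa_kH_kx^k}{\min\{1,\kappa_k\}},\tag{11}$$

$$z^{k+1}\in\arg\min_x\Big\{f(x)+\frac12\|x\|_{H_k}^2-\langle y^k,x\rangle\Big\},\qquad h^{k+1}=y^k-H_kz^{k+1},\tag{12}$$

$$x^{k+1}=x^k+\min\{1,\kappa_k^{-1}\}(z^{k+1}-x^k),\qquad g^{k+1}=g^k+\min\{1,\kappa_k\}(h^{k+1}-g^k),\tag{13}$$

$$\lambda^{k+1}=\bar\lambda+\kappa_k\mu_k(Ax^{k+1}-b+\bar v_\lambda).\tag{14}$$

*Step 3.* Set $S_{k+1}=S_k+\tau_k$ and

$$\begin{aligned}a_{k+1}&=\min\Big\{a_k+\tau_k,\ \big(1-\eta\min\{1,S_{k+1}\|v^{k+1}\|\}\big)S_{k+1}\Big\},\\u^{k+1}&=u^k-(a_k+\tau_k-a_{k+1})v^{k+1}.\end{aligned}\tag{15}$$

Increase $k$ by one and return to Step 2.

By induction, $(1-\eta)S_k\le a_k\le S_k$. If $\eta=0$, then $a_k=S_k$ and $u^k=w^0$ for all $k$.

**Assumption 3.1** Every subproblem (12) has a minimizer, $\kappa_0=1$, and
$$\tau_k\le\kappa_k\mu_k,\qquad\tau_k\kappa_k\|P_k\|\le1\qquad\text{for all }k.$$

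**Remark 3.1** A minimizer exists if $H_k\succ0$ or if $f$ is strongly convex. When $H_k\succ0$, problem (12) is exactly (2) with center $\hat z=H_k^{-1}y^k$ and multiplier $\beta_k(b-A\hat z)$. In all cases $h^{k+1}\in\partial f(z^{k+1})$. Hence, whenever $\kappa_k=1$, we have $x^{k+1}=z^{k+1}$ and $v^{k+1}$ is a KKT residual.

The next three lemmas hold under Assumption 3.1. The first shows that a single inequality, free of $P_k$, summarizes each step.

**Lemma 3.1** *Let $M_k=\operatorname{diag}(\kappa_kP_k,(\kappa_k\mu_k)^{-1}I)$. Then $v^{k+1}-\bar v=-M_k(w^{k+1}-\bar w)$, and*

$$\langle v^{k+1}-\bar v,w^{k+1}-\bar w\rangle+\tau_k\|v^{k+1}-\bar v\|^2\le0.\tag{16}$$

*Proof* Since $\kappa_k\min\{1,\kappa_k^{-1}\}=\min\{1,\kappa_k\}$, equations (12) and (13) give
$$g^{k+1}-g^k+\kappa_kH_k(x^{k+1}-x^k)=\min\{1,\kappa_k\}(y^k-g^k-H_kx^k).$$
By (11), this means $g^{k+1}=\xi^k-\kappa_kH_kx^{k+1}$. Adding $A^\top\lambda^{k+1}$ and using (10) and (14), we get
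$$v_x^{k+1}=\bar v_x-\kappa_kP_k(x^{k+1}-\bar x).$$
The second block of the claimed identity is (14). Assumption 3.1 gives $0\preceq M_k\preceq\tau_k^{-1}I$, so $\tau_kM_k^2\preceq M_k$. This proves (16). □

**Lemma 3.2** *Let $I_k=a_k\|v^k\|^2+\langle v^k,w^k-u^k\rangle$. Then*

$$(a_k+\tau_k)I_{k+1}+\frac{a_k(a_k+\tau_k)}{\tau_k}\langle g^{k+1}-g^k,x^{k+1}-x^k\rangle\le a_kI_k.\tag{17}$$

*In particular, $I_1\le0$.*

*Proof* Drop the index $k$, and write $v'=v^{k+1}$, $w'=w^{k+1}$ and $a'=a+\tau$. By (15),

$$I_{k+1}=a'\|v'\|^2+\langle v',w'-u\rangle.\tag{18}$$

By (9),
$$a'(v'-\bar v)=a'v'-av,\qquad a'(w'-\bar w)=a'(w'-u)-a(w-u)+2a\tau v.$$
Multiplying (16) by $a'^2/\tau$ therefore yields
$$\frac1\tau\big\langle a'v'-av,\ a'(w'-u)-a(w-u)\big\rangle+a'^2\|v'\|^2-a^2\|v\|^2\le0.$$
The first term equals
$$a'\langle v',w'-u\rangle-a\langle v,w-u\rangle+\frac{aa'}\tau\langle v'-v,w'-w\rangle.$$
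In the last inner product the terms containing $A$ cancel, leaving $\langle g^{k+1}-g^k,x^{k+1}-x^k\rangle$. This proves (17), and $I_1\le0$ follows from $a_0=0$. □

After a step with $\kappa_k\ne1$, the pair $(x^{k+1},g^{k+1})$ may leave the graph of $\partial f$. The following lemma then replaces monotonicity.

**Lemma 3.3** *Let $\rho_k=\min\{\kappa_k,\kappa_k^{-1}\}$. For $k\ge1$, the numbers*
$$F_k=F(x^k,g^k),\qquad E_k=F(z^{k+1},g^k)+F(x^k,h^{k+1})$$
*are finite and nonnegative. Moreover, $F_1=0$ and*

$$\langle g^{k+1}-g^k,x^{k+1}-x^k\rangle=\rho_k(E_k-F_k),\qquad F_{k+1}\le(1-\rho_k)E_k.\tag{19}$$

*Proof* Since $\kappa_0=1$, we have $F_1=0$. By (13) and induction, $x^k\in\operatorname{dom}f$ and $g^k\in\operatorname{dom}f^*$ for $k\ge1$, which gives finiteness.

Expanding the definitions and using $F(z^{k+1},h^{k+1})=0$, we find
$$E_k-F_k=\langle h^{k+1}-g^k,z^{k+1}-x^k\rangle.$$
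With (13), this is the identity in (19).

If $\kappa_k\le1$, then $x^{k+1}=z^{k+1}$, and convexity in the second argument gives $F_{k+1}\le(1-\rho_k)F(z^{k+1},g^k)$. If $\kappa_k>1$, then $g^{k+1}=h^{k+1}$, and convexity in the first argument gives $F_{k+1}\le(1-\rho_k)F(x^k,h^{k+1})$. □

From now on, fix $w^*\in\mathcal W^*$ and put $R=\|w^0-w^*\|$.

**Theorem 3.1** *Run $N\ge1$ iterations of PALM-FVR under Assumption 3.1, with $\eta=0$ and $\kappa_{N-1}=1$. Put $C_k=\rho_kS_kS_{k+1}/\tau_k$ and suppose that*

$$(1-\rho_k)C_{k+1}\le C_k\qquad(1\le k\le N-2).\tag{20}$$

*Then $x^N=z^N$, the vector $v^N$ is a KKT residual at $w^N$, and (7) and (8) hold there with $a=S_N$ and $u=w^0$. In particular, $\|v^N\|\le R/S_N$.*

*Proof* By (17) and (19), $S_{k+1}I_{k+1}\le S_kI_k-C_k(E_k-F_k)$ for $k\ge1$. Let $N\ge2$. Summing, and using $I_1\le0$, $F_1=0$ and the inequality in (19), we obtain
$$S_NI_N\le-C_{N-1}E_{N-1}-\sum_{k=1}^{N-2}\big(C_k-(1-\rho_k)C_{k+1}\big)E_k\le0.$$
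Thus $I_N\le0$, which also holds for $N=1$. Remark 3.1 and Proposition 2.1 finish the proof. □

Assumption 3.1 forces $\tau_k^2\|P_k\|\le\mu_k$. The next theorem shows that, for power-law bounds, steps of this largest order are compatible with (20).

**Theorem 3.2** *Let $c>0$, $p\in[0,1]$ and $q\in[-1,p+2]$. Suppose that the subproblems have minimizers and that*
$$\mu_k\ge c(k+1)^p,\qquad\|P_k\|\le\frac1{c(k+1)^q}.$$
*Put $\ell=\min\{p,q\}$, $r=|p-q|/2$ and $\nu=1+(p+q)/2$. Given $N$, choose $\eta=0$ and, for $0\le k<N$,*

$$n_k=\max\Big\{1,\min\Big\{(k+1)^r,\frac{k+1}{22},\frac{N-k}4\Big\}\Big\},\quad\tau_k=c(k+1)^\ell n_k,\quad\kappa_k=\begin{cases}1/n_k,&q\le p,\\n_k,&q>p.\end{cases}$$

*Then the conclusions of Theorem 3.1 hold, and $S_N\ge c'N^\nu$ for some $c'>0$ depending only on $c,p,q$. If $|p-q|<2$, then $S_N\sim cN^\nu/\nu$ as $N\to\infty$.*

*Proof* We have $\ell\in[-1,1]$, $r\in[0,1]$, $n_0=n_{N-1}=1$ and $1\le n_k\le(k+1)^r$. In both cases of the definition of $\kappa_k$ it follows that
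$$\tau_k/\kappa_k\le c(k+1)^p,\qquad\tau_k\kappa_k\le c(k+1)^q.$$
Hence Assumption 3.1 holds.

To verify (20), let $1\le k\le N-2$. Since $\rho_k=1/n_k$,

$$\frac{(1-\rho_k)C_{k+1}}{C_k}=\Big(1-\frac1{n_k}\Big)\frac{S_{k+2}}{S_k}\Big(\frac{k+1}{k+2}\Big)^\ell\Big(\frac{n_k}{n_{k+1}}\Big)^2.\tag{21}$$

This vanishes if $n_k=1$. Otherwise $1<n_k\le(k+1)/22$, so $k\ge21n_k$.

The sequence $n_j/(j+1)$ is nonincreasing, being formed from nonincreasing sequences by maxima and minima. As $\ell\le1$, the sequence $\tau_j/(j+1)^2$ is nonincreasing too, and so is its weighted mean $S_k/\sum_{j=1}^kj^2$. Therefore
$$\frac{S_{k+2}}{S_k}\le\frac{(k+2)(k+3)(2k+5)}{k(k+1)(2k+1)}\le\Big(1+\frac2k\Big)^3\le e^{6/k}.$$
The third factor in (21) is at most $e^{1/k}$. Also $n_{k+1}\ge n_k-\frac14$, which gives $n_k/n_{k+1}\le1+1/(3n_k)$. Thus (21) is at most
$$\exp\Big(-\frac1{n_k}+\frac7k+\frac2{3n_k}\Big)\le1,$$
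and (20) holds.

It remains to estimate $S_N$. Note that $\nu-1=\ell+r$, that $\nu\ge\frac12$, and that $\tau_k\le c(k+1)^{\nu-1}$. If $r<1$, equality holds except at $\mathcal O(1)$ initial and $\mathcal O(N^r)$ final indices, so $S_N\sim cN^\nu/\nu$. If $r=1$, then $\tau_k\ge c(k+1)^{\nu-1}/22$ whenever $k+1\le N/2$. Together with $S_N\ge\tau_0=c$, these estimates give $S_N\ge c'N^\nu$. □

When $\kappa_k\equiv1$, no horizon is needed, and a moving anchor improves the asymptotic rate. Rule (15) shifts the anchor whenever the scaled residual is large. This matters because, with unrelated singular matrices, large residuals might occur only at sparse times.

**Theorem 3.3** *Let Assumption 3.1 hold with $\kappa_k\equiv1$.*

(i) *For every $t\ge1$, $x^t=z^t$, the vector $v^t$ is a KKT residual, and (7) holds at $w^t$ with $a=a_t\ge(1-\eta)S_t$.*

(ii) *If $\eta>0$ and $S_t\to\infty$, then $\|v^t\|$, $\Gamma(x^t)$ and $|f(x^t)-f(x^*)|$ are $o(1/S_t)$.*

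(iii) *If, in addition, $\mu_k\le C\tau_k$ and $P_k\succeq(C\tau_k)^{-1}I$ for some constant $C>0$, then $w^t$ converges to a point of $\mathcal W^*$.*

*Proof* (i) For $k\ge1$ we have $g^k\in\partial f(x^k)$, so the inner product in (17) is nonnegative. By induction, $I_k\le0$ for all $k\ge1$.

Put $\Delta_k=a_k+\tau_k-a_{k+1}\ge0$. By (18) and (6), $\langle v^{k+1},u^k-w^*\rangle\ge(a_k+\tau_k)\|v^{k+1}\|^2$. Hence

$$\|u^{k+1}-w^*\|^2\le\|u^k-w^*\|^2-2a_{k+1}\Delta_k\|v^{k+1}\|^2.\tag{22}$$

Thus $\|u^t-w^*\|\le R$, and Proposition 2.1 applies.

(ii) Put $\delta_k=S_k\|v^k\|$ and $B_k=S_k-a_k=\sum_{j<k}\Delta_j$. From (22) and (15),
$$\sum_j\frac{\Delta_j}{S_{j+1}}\delta_{j+1}^2<\infty,\qquad B_{k+1}=\max\big\{B_k,\ \eta S_{k+1}\min\{1,\delta_{k+1}\}\big\}.$$

Fix $\varepsilon\in(0,1)$ and let $J=\{j:\delta_{j+1}>\varepsilon\}$. Then $\sum_{j\in J}\Delta_j/S_{j+1}<\infty$. Kronecker's lemma gives $\sum_{j\in J,\,j<k}\Delta_j=o(S_k)$.

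If $j\notin J$ and $\Delta_j>0$, then $B_{j+1}\le\eta\varepsilon S_{j+1}$. Start from the last such index $j<k$, or from $B_0=0$ if there is none. This gives
$$\eta S_k\min\{1,\delta_k\}\le B_k\le\eta\varepsilon S_k+\sum_{j\in J,\,j<k}\Delta_j.$$
Hence $\limsup\delta_k\le\varepsilon$, and so $\delta_k\to0$. The other two claims follow from (6) and (7).

(iii) Here $M_k\succeq(C\tau_k)^{-1}I$, so Lemma 3.1 gives
$$\|w^{k+1}-\bar w\|\le C\tau_k\|v^{k+1}-\bar v\|\le C\varphi_k(\delta_{k+1}+\delta_k).$$
By (9) and (ii),

$$w^{k+1}=(1-\varphi_k)w^k+\varphi_k(u^k+o(1)).\tag{23}$$

Thus $w^k$ is bounded. Its cluster points lie in $\mathcal W^*$, since $v^k\to0$ and $\partial f$ has a closed graph.

Let $w'$ and $w''$ be two cluster points. Applying (22) to each shows that $\langle u^k,w'-w''\rangle$ converges. Since $1-\varphi_k\le S_k/S_{k+1}$, every tail product $\prod_{k\ge j}(1-\varphi_k)$ vanishes. By (23), $\langle w^k,w'-w''\rangle$ therefore converges as well. This forces $w'=w''$. □

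We now return to the setting of [1].

**Corollary 3.1** *Let $\beta_k$ and $G_k$ be given by (3) with $\alpha\in[\frac12,1]$, and suppose that the subproblems (12) have minimizers.*

(a) *Let $0\preceq D_k\preceq I$ be arbitrary, and take $\kappa_k=1$ and $\tau_k=(k+1)/2$. For all $t\ge1$,*
$$\Big(\operatorname{dist}^2\big(0,\partial f(x^t)+A^\top\lambda^t\big)+\|Ax^t-b\|^2\Big)^{1/2}\le\|v^t\|\le\frac{4R}{(1-\eta)t(t+1)}.$$
*If $\eta=0$, then*

$$\Gamma(x^t)+\frac{t(t+1)}8\|v^t\|^2\le\frac{2R^2}{t(t+1)}.\tag{24}$$

*If $\eta>0$, then $\|v^t\|=o(1/t^2)$. If, moreover, the $D_k$ are uniformly positive definite, then $w^t$ converges to a KKT point.*

(b) *Let $0\preceq D_k\preceq(k+1)^sI$ be arbitrary, where $-2\le s\le2$. Given $N$, use the parameters of Theorem 3.2 with $c=\frac12$, $p=1$ and $q=1-s$. Then $v^N$ is a KKT residual and*
$$\|v^N\|=\mathcal O\big(RN^{-2+s/2}\big).$$
*For $|s|<2$, the constant in this bound is $4-s+o(1)$.*

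*In both cases the output is the minimizer of the last subproblem, and its objective error is at most $R+\|\lambda^*\|$ times the residual norm.*

*Proof* By (5), $(k+1)/2\le\mu_k\le k+1$ and $1/(k+1)\le\theta_k\le2/(k+1)$. In (a) we have $S_t=t(t+1)/4$. Now apply Theorems 3.3 and 3.2. □

**Remark 3.2** Compared with (4), inequality (24) replaces the bounded coefficient of $\|Ax-b\|^2$ by one of order $t^2$, and it includes the stationarity residual.

The range $\alpha\in[\frac12,1]$ contains the whole range of [1]. For $\alpha\in(0,\frac12)$ we have $\mu_k\ge\alpha(k+1)$, so the same orders follow with $\tau_k=\alpha(k+1)$ in (a) and $c=\alpha$ in (b).

The normalization of $D_k$ is no restriction. If $D_k\preceq(k+1)^sW$ for a fixed $W\succ0$, apply the method in the variable $W^{1/2}x$. Then $R^2=\|x^0-x^*\|_W^2+\|\lambda^0-\lambda^*\|^2$, and $v_x$ is measured in the $W^{-1}$-norm.

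**Remark 3.3** The conclusion of [1] asks for a fast method with a proximal term and a constant penalty. Theorem 3.2 with $p=0$ and $q=2$ gives an $\mathcal O(1/N^2)$ KKT residual for constant $\mu_k$, provided that $\|P_k\|=\mathcal O(k^{-2})$. Proposition 4.1 below shows that no slower power decay suffices for span methods.

At the other extreme, the linearized subproblem used for compressive sensing in [1, Section 4] has $s=2$. There Corollary 3.1 gives $\mathcal O(1/N)$ at a point produced directly by shrinkage.

## 4 Worst-case examples

This section gives two analytic examples. The first shows that our rates are sharp. The second shows that PALM-IPR cannot handle freely varying matrices.

**Problem 4.1** (Two affine subspaces) Fix $N$ and positive numbers $\mu_k,\sigma_k$ for $0\le k<N$. Let $x=(x_1,x_2)\in\mathcal R^{N+1}\times\mathcal R^{N+1}$, and set
$$A=(0\ \ I),\qquad b=0,\qquad P_k=\operatorname{diag}(\sigma_k^{-1}I,0).$$
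Let $f$ be the indicator function of $\{x:x_2=B(x_1-\zeta)\}$, where $B=\operatorname{diag}(\omega_0,\dots,\omega_N)\succ0$ and $\zeta\in\mathcal R^{N+1}$. The unique KKT point is $x^*=(\zeta,0)$, $\lambda^*=0$.

Consider any method that solves subproblems of the form (12). Let $\mathcal L_k$ be the smallest subspace that contains $z^j,h^j$ for $1\le j\le k$ and is invariant under $A^\top A$ and all $P_j$. We call the method a *span method* if $y^k\in\mathcal L_k$ for every $k$ and its output lies in $\mathcal L_N$. The coefficients may be chosen adaptively. Started at the origin, both PALM-IPR and PALM-FVR are span methods.

**Proposition 4.1** *For all $R,\varepsilon>0$, there are $B$ and $\zeta$ with $\|w^*\|=R$ such that the output $x$ of every span method after $N$ subproblems has $f(x)=+\infty$ or*

$$\|Ax-b\|\ge\frac R{2T},\qquad T=\varepsilon+\sum_{k=0}^{N-1}\sqrt{\mu_k\sigma_k}.\tag{25}$$

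*Proof* Define $Q_k(X)=\prod_{j<k}(1+\mu_j\sigma_jX)$ and
$$V_k=\{\phi(B^2)Q_k(B^2)^{-1}B\zeta:\ \phi\text{ a polynomial},\ \deg\phi<k\},\qquad V_0=\{0\}.$$
The spaces $BV_k\times V_k$ are nested and invariant under $A^\top A$ and all $P_j$. We claim that $\mathcal L_k\subset BV_k\times V_k$.

Every subgradient of $f$ has the form $(-B\pi,\pi)$. For $y^k=(y_1,y_2)$, the optimality conditions of (12) give $h^{k+1}=(-B\pi,\pi)$ with
$$z^{k+1}=\big(\sigma_k(y_1+B\pi),\ (y_2-\pi)/\mu_k\big),\qquad(I+\mu_k\sigma_kB^2)\pi=y_2-\mu_k\sigma_kBy_1+\mu_kB\zeta.$$
If $y^k\in BV_k\times V_k$, then $\pi\in V_{k+1}$. The claim follows by induction.

Consequently, an output $x\in\operatorname{dom}f$ satisfies

$$Ax-b=B(x_1-\zeta)=-B\psi(B^2)Q_N(B^2)^{-1}\zeta,\tag{26}$$

where $\psi(X)=Q_N(X)-X\phi(X)$ has degree at most $N$ and $\psi(0)=1$.

We now choose $B$ and $\zeta$. Put $t_j=\sqrt{\mu_j\sigma_j}$ for $j<N$, $t_N=\varepsilon$, and $Q(X)=Q_N(X)(1+\varepsilon^2X)$. The function
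$$\Phi(\omega)=2\sum_{j=0}^N\arctan(t_j\omega)$$
increases from $0$ to $(N+1)\pi$ on $[0,\infty)$. Let $\omega_0<\dots<\omega_N$ be the positive points at which $\sin\Phi(\omega_i)=(-1)^i$.

Since $e^{\mathrm i\Phi(\omega)}=\prod_j(1+\mathrm it_j\omega)^2/Q(\omega^2)$, there is a polynomial $\chi$ with
$$\sin\Phi(\omega)=\frac{\omega\chi(\omega^2)}{Q(\omega^2)},\qquad\deg\chi\le N,\qquad\chi(0)=\Phi'(0)=2T.$$

Let $L_i$ be the Lagrange basis polynomials for the nodes $\omega_i^2$. The sign of $L_i(0)$ is $(-1)^i$. With $m_i=|L_i(0)|Q(\omega_i^2)/\omega_i$, every polynomial $\psi$ of degree at most $N$ satisfies
$$\psi(0)=\sum_{i=0}^N(-1)^im_i\frac{\omega_i\psi(\omega_i^2)}{Q(\omega_i^2)}.$$
Taking $\psi=\chi$ shows that $\sum_im_i=2T$. Set $\zeta_i=R\sqrt{m_i/(2T)}$, so that $\|\zeta\|=R$.

For the polynomial in (26), the Cauchy–Schwarz inequality and $Q\ge Q_N>0$ on $[0,\infty)$ give
$$1\le2T\sum_im_i\frac{\omega_i^2\psi(\omega_i^2)^2}{Q(\omega_i^2)^2}\le\frac{4T^2}{R^2}\|Ax-b\|^2.$$
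This proves (25). □

In this example $\lambda^0=\lambda^*=0$, so (8) bounds the infeasibility of PALM-FVR with $\eta=0$ by $R/(2S_N)$. If $\sigma_k=\mu_k$, the choice $\tau_k=\mu_k$, $\kappa_k=1$ matches (25) exactly as $\varepsilon\to0$.

For the parameters (3), take $D_k=(k+1)^s\operatorname{diag}(I,0)$. By (5), $T\sim N^{2-s/2}/(4-s)$. The order of the residual bound in Corollary 3.1 is thus optimal among span methods for every $s\in[-2,2]$. For $|s|<2$, the bound in part (b) is asymptotically within a factor of two of optimal, and the feasibility bound for $\lambda^0=\lambda^*$ is asymptotically exact. The example depends on $N$, so there is no conflict with the little-o rate on a fixed problem.

**Problem 4.2** (A scalar equation) Let $n=m=1$, $f=0$, $A=\omega\in(0,\frac14]$ and $b=0$, so that $w^*=0$. Run PALM-IPR with $\gamma=1$, $\alpha\in(\frac34,1)$ and $(z^0,\lambda^0)=(0,1)$.

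**Proposition 4.2** *There is $c_0>0$ with the following property. For every sufficiently large $N$, one can choose $\omega$ and a sequence $D_k$ taking two values in $[\frac14,2]$ such that $|Ax^{t+1}-b|\ge e^{c_0N}$ for some $t\le N$. In particular, (4) is false without a further condition on the $D_k$.*

*Proof* Take $D_k=d_k+(1-\alpha)\omega^2$ with $d_k\in\{\frac14,1\}$, and put $l_k=\omega\beta_k$. The iteration becomes
$$z^{k+1}=z^k-\frac{l_k}{d_k}\lambda^{k+1},\qquad\lambda^{k+1}=\lambda^k+l_kz^{k+1}.$$
This is the implicit Euler scheme, with steps $l_k$, for $\dot z=-\lambda/d$, $\dot\lambda=z$.

For $d=\frac14$, the exact flow over time $\pi/4$ maps $(z,\lambda)$ to $(-2\lambda,z/2)$. For $d=1$, the flow over time $\pi/2$ maps $(z,\lambda)$ to $(-\lambda,z)$. The first flow followed by the second is $\operatorname{diag}(-\frac12,-2)$.

Define a cycle as follows. Use $d_k=\frac14$ until the steps sum to at least $\pi/4$, and then use $d_k=1$ until the new steps sum to at least $\pi/2$. If all $l_k\le\bar l$, the first-order error bound for Euler's scheme shows that the matrix of each cycle is $\operatorname{diag}(-\frac12,-2)+\mathcal O(\bar l)$, with an absolute constant. Fix $\bar l\in(0,\frac14]$ so that each entry of the error is at most $\frac14$ in modulus. Each cycle then preserves the cone $|z|\le|\lambda|$ and multiplies $|\lambda|$ on it by at least $\frac32$.

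Choose $\omega=\bar l/\beta_N$. By (5), $l_k\le\bar l$ for $k\le N$, and $\sum_{k\le N}l_k=\bar l\beta_N\ge\bar lN/2$. A cycle has length less than $3$. Hence cycle number $j=\lfloor\bar lN/6\rfloor$ ends at some step $t\le N$.

The averaging rule of PALM-IPR gives $x^{t+1}=\theta_t^2\sum_{k\le t}\beta_kz^{k+1}$. Therefore
$$|Ax^{t+1}-b|=\theta_t^2|\lambda^{t+1}-\lambda^0|\ge\frac{(3/2)^j-1}{(N+1)^2}.$$
This grows exponentially in $N$, while the right side of (4) is at most $\frac12$. □

## 5 Conclusions

With modified linear terms and explicit updates, the subproblems of PALM-IPR yield accelerated rates for the full KKT residual at the last iterate. Only bounds on the norms of the matrices $D_k$ enter the rates. Bounded matrices give $\mathcal O(1/t^2)$ at every iteration and $o(1/t^2)$ asymptotically. Matrices of size $\mathcal O(k^s)$, $|s|\le2$, give $\mathcal O(N^{-2+s/2})$ at a prescribed horizon, which is the optimal dimension-free order for span methods.

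These bounds count exact subproblem solutions, and we have not tested the method numerically. We do not know whether the KKT rate for $s\ne0$ can be attained at every iterate of a single run.
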